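# The Stochastic Complexity of Slowly Time-Varying Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stable, minimum phase, identifiable linear Gaussian systems with known innovation covariance. Their $p$ parameters may follow any path in a compact set, provided that single steps are small enough to preserve stability. For paths of length at most $V$ in the Fisher metric, the minimax regret of logarithmic prediction over $N$ observations is shown to be
$$\tfrac32\,(\kappa_p^2NV^2)^{1/3}(1+o(1)),$$
as $V/N\to0$ and $NV^2/\log^3N\to\infty$. This is the time-varying counterpart of Rissanen's $\frac p2\log N$. The constant $\kappa_p$ depends only on $p$ and is the largest root of an explicit determinant of Bessel functions. If every step is bounded by $\dot S$ in the Euclidean norm, the regret in the corresponding regime is asymptotic to a multiple of $N\dot S^{2/3}$. This multiple is found exactly for $p=1$ and within a factor $1.2$ for all $p$.

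*Key words:* time-varying systems, stochastic complexity, minimax regret, fixed gain estimation, total variation, renewal equation

*AMS Subject Classifications:* 62B10, 62M10, 60G15, 93E12

## 1 Introduction

This paper determines how much predictive performance is lost when the parameters of a linear stochastic system move in an unknown way. For a regular time-invariant model with $p$ parameters, the unavoidable excess code length over $N$ observations is $\frac p2\log N+O(1)$ (Rissanen [18]). This formula is the basis of model selection by stochastic complexity.

Gerencsér [8] studied parameter processes with no structure beyond a bound $\dot S$ on their rate of change. For a fixed gain estimator with gain of order $\dot S^{2/3}$, he gave a pathwise error bound of order $\dot S^{1/3}$. The motivation was model selection and change point detection, with the cumulated prediction errors of that estimator serving as a code length [7, 9]. This leaves open what the shortest code length is, and whether a fixed gain estimator attains it.

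For static models with exp-concave or mixable losses, the regret against paths of length $V$ is known to be of order $N^{1/3}V^{2/3}$ up to logarithmic factors [1, 15, 23]. These results give no leading constant. They also do not cover losses which depend on the whole parameter history through a hidden state.

In the Gaussian location model the regret is the logarithm of the Wills functional, a weighted sum of intrinsic volumes [17, 21]. Intrinsic volumes were computed for scalar monotone functions in [5] and for scalar Lipschitz functions in [14]. Their growth rates were used for a channel coding problem in [13].

We reduce the problem for a linear system to a white noise problem without loss in the constant. We then solve the white noise problem for paths of bounded length in every dimension. To our knowledge, neither the reduction nor the constant for $p\ge2$ has appeared before. The results concern code length, not mean square parameter error, and the optimal predictor is not claimed to be efficiently computable.

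Let $|\cdot|$ be the Euclidean norm and let $D\subset\mathbb R^p$ be a compact set which is the closure of its interior. A *path* is a sequence $\theta=(\theta_1,\dots,\theta_N)$ in $D$. For data $y_n\in\mathbb R^m$ it defines the predictor
$$x_{n+1}=A(\theta_n)x_n+B(\theta_n)y_n,\quad x_1=0,\qquad \hat y_n(\theta)=C(\theta_n)x_n+d(\theta_n),\tag{1.1}$$
and the density
$$f_\theta(y)=\prod_{n=1}^N(2\pi)^{-m/2}\exp\big(-\tfrac12|y_n-\hat y_n(\theta)|^2\big).$$
This includes ARMA systems, multivariable systems in innovation form and the location model. The known innovation covariance has been normalized to the identity.

**Condition 1.1** The functions $A,B,C,d$ are three times continuously differentiable near $D$. For every $a\in D$, the matrices $A(a)$ and $F(a)=A(a)+B(a)C(a)$ have spectral radius less than $1$.

By the stability theorem for slowly varying systems [3], there are $\delta_0>0$, $\zeta<1$ and $c$ such that
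$$|A(\theta_k)\cdots A(\theta_1)|+|F(\theta_k)\cdots F(\theta_1)|\le c\,\zeta^k\tag{1.2}$$
along every path with steps $|\theta_{n+1}-\theta_n|\le2\delta_0$. Fix any such $\delta_0$, and call a path *admissible* if its steps are at most $\delta_0$. If (1.2) holds along all paths, then $\delta_0$ can be chosen so that every path is admissible.

**Condition 1.2** For every $a\in D$ the Fisher information matrix $J(a)=\lim_n\mathrm E\,\psi_n^\top\psi_n$ is nonsingular. Here $\psi_n$ is the gradient at $a$ of the constant-parameter predictor, and the data are generated with parameter $a$.

Let $\|\cdot\|_a$ be a norm on $\mathbb R^p$ depending continuously on $a\in D$. The main example is the *Fisher norm* $\|v\|_a=|J(a)^{1/2}v|$. The length and the rate of change of a path are
$$V(\theta)=\sum_n\|\theta_{n+1}-\theta_n\|_{\theta_n},\qquad \dot S(\theta)=\max_n\|\theta_{n+1}-\theta_n\|_{\theta_n}.$$
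Let $\Theta_\infty$ consist of the admissible paths with $\dot S(\theta)\le\dot S$. For the Euclidean norm this is the class of [8]. Let $\Theta_1$ consist of those with $V(\theta)\le N\dot S$, so that both drift and jumps are allowed.

A predictor is a probability density $q$ of the data, or equivalently a sequence of conditional densities. By Shtarkov's identity [20], the minimax regret is
$$R_s(N,\dot S)=\inf_q\ \sup_{y}\ \sup_{\theta\in\Theta_s}\log\frac{f_\theta(y)}{q(y)}=\log\int\sup_{\theta\in\Theta_s}f_\theta(y)\,dy,\qquad s\in\{1,\infty\}.$$
No assumption is made on how the data arise. We study the regime
$$\dot S\to0,\qquad N\dot S^{2/3}/\log N\to\infty.\tag{1.3}$$

To define the constant, let $r=\kappa^2/2>0$, let $\mathrm I_\nu$ be the modified Bessel function, and put
$$\mathcal N_\ell(r)=\ell+\kappa\,\frac{\mathrm I_{p/2+\ell}(\kappa)}{\mathrm I_{p/2+\ell-1}(\kappa)},\qquad \alpha_k=(-1)^{k+1}\mathcal N_0^{(k)},\qquad \beta_k=\frac{(-1)^k}{p}(\mathcal N_2-\mathcal N_0)^{(k)}.$$
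Derivatives are taken in $r$. For $0\le i,l\le p-1$ let
$$G_{il}(r)=\sum_{j=l}^{p-1}\frac{(p-1-l)!}{(p-1-j)!}\left[\binom ji\alpha_{j-i+1}+(p-1-j)\binom j{i-1}\beta_{j-i+1}\right],\tag{1.4}$$
where terms with a vanishing binomial coefficient are omitted. Define $\kappa_p$ as the largest positive root of
$$\det\big(\mathrm{Id}-G(\kappa^2/2)\big)=0.\tag{1.5}$$
Its existence is part of Theorem 1.3.

**Theorem 1.1** *Assume Conditions 1.1 and 1.2, and measure length in the Fisher norm. Then in the regime (1.3)*
$$R_1(N,\dot S)=\tfrac32\,(\kappa_p\dot S)^{2/3}\,N\,(1+o(1)).$$

With $V=N\dot S$ this is the formula of the abstract. The system enters only through the number of its parameters. For $p=1$ and $p=2$, equation (1.5) reduces to
$$\kappa\tanh\kappa=1\qquad\text{and}\qquad(\kappa^2+2)\,\mathrm I_1(\kappa)=2\kappa\,\mathrm I_0(\kappa),\tag{1.6}$$
respectively. Numerically, $\kappa_1\approx1.20$, $\kappa_2\approx1.89$ and $\kappa_3\approx2.52$.

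Theorem 1.1 follows from two results about a white noise problem. Let $W$ be a standard Brownian motion in $\mathbb R^p$. For a continuous function $h$ of bounded variation put
$$\Lambda_T(h)=\int_0^Th^\top dW-\frac12\int_0^T|h|^2dt,$$
where the first integral is defined by partial integration. Given a norm $\|\cdot\|$, let $\pi_1(h)$ be the total variation of $h$ in this norm. Let $\pi_\infty(h)$ be $0$ if $h$ is $1$-Lipschitz in this norm, and $\infty$ otherwise. For sets $U,U'\subset\mathbb R^p$ define
$$Z_T(U,U')=\mathrm E\exp\sup_{h(0)\in U,\ h(T)\in U'}\big(\Lambda_T(h)-\pi_s(h)\big),\qquad \varrho_s(\|\cdot\|)=\lim_{T\to\infty}\frac{\log Z_T(0,0)}T.$$
For $a\in D$ write $\varrho_s(a)=\varrho_s(\|J(a)^{-1/2}\cdot\|_a)$.

**Theorem 1.2** *Assume Conditions 1.1 and 1.2. Then $\varrho_1$ and $\varrho_\infty$ are positive and continuous on $D$, and the following hold.*

*i. For every $\eta>0$ there are $\delta>0$, $c'$ and a single sequential predictor $q$ such that, for all $N\ge2$, all data and all admissible paths,*
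$$\log\frac{f_\theta(y)}{q(y)}\le3(1+\eta)\Big(\frac{V(\theta)^2}4\sum_{n=1}^N\varrho_1(\theta_n)\Big)^{1/3}+c'\log N\qquad\text{if }V(\theta)\le\delta N,$$
$$\log\frac{f_\theta(y)}{q(y)}\le(1+\eta)\,\dot S(\theta)^{2/3}\sum_{n=1}^N\varrho_\infty(\theta_n)+c'\log N\qquad\text{if }\dot S(\theta)\le\delta.$$

*ii. In the regime (1.3),*
$$R_1\sim3\big(\tfrac14\max_D\varrho_1\big)^{1/3}N\dot S^{2/3},\qquad R_\infty\sim\big(\max_D\varrho_\infty\big)N\dot S^{2/3}.$$

Part ii also applies to every small ball in $D$. Hence the functions $\varrho_s$ in part i cannot be replaced by smaller continuous functions.

**Theorem 1.3**

*i. Equation (1.5) has a largest positive root, and $\varrho_1(|\cdot|)=\kappa_p^2/2$. Moreover $p/2\le\kappa_p\le\kappa_1p$.*

*ii. For every positive definite $J$,*
$$2^{-1/3}(\operatorname{tr}J^{1/2})^{2/3}\le\varrho_\infty(|J^{-1/2}\cdot|)\le\tfrac34\,2^{1/3}(\operatorname{tr}J^{1/2})^{2/3}.$$
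*The lower bound is an equality if $p=1$.*

The scalar case of part ii is a direct consequence of [14]. The ratio of the two bounds is $(27/16)^{1/3}<1.2$. For $p\ge2$ we have no closed form for $\varrho_\infty$.

The proofs are given in Section 2. Section 3 compares the results with fixed gain prediction.

## 2 The Proofs

We begin with elementary properties of the white noise problem. Fix $s$ and a norm with unit ball $\mathbb B$, and write $\varrho=\varrho_s(\|\cdot\|)$.

**Lemma 2.1**

*i. The limit $\varrho$ exists in $[0,\infty]$, and $Z_T(0,0)\le e^{\varrho T}$. Increasing the norm does not increase $\varrho$. Multiplying the norm by $t$ multiplies $\varrho_1$ by $t^{-2}$ and $\varrho_\infty$ by $t^{-2/3}$.*

*ii. For all $b,b'$ we have $Z_T(b+\mathbb B,b'+\mathbb B)\le c\,e^{\varrho(T+2)}$. Here $c$ depends only on $p$ and a bound for the diameter of $\mathbb B$.*

*iii. If $r>\varrho$, then $e^{-rT}Z_T(0,\mathbb R^p)$ is bounded in $T$.*

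**Proof:** The Cameron–Martin formula gives $Z_T(U+b,U'+b)=Z_T(U,U')$, and symmetry gives $Z_T(0,b)=Z_T(0,-b)$. Concatenation gives
$$Z_{T+T'}(b,b'')\ge Z_T(b,b')Z_{T'}(b',b'').$$
Since $Z_T(0,0)\ge1$, the first claim follows from Fekete's lemma. Monotonicity is clear. The scaling laws follow from the substitution $h(\cdot)\mapsto u\,h(u^2\,\cdot)$ and Brownian scaling.

For ii we may take $b=0$. Extend each competitor linearly over one unit of time at each end, so that it runs from $0$ to $b'$. This adds at most $2$ to the penalty. Bound the contribution of each end piece to $\Lambda$ from below by its infimum over the connecting point in $\mathbb B$. The exponential of this infimum has a positive expectation, which by Cameron–Martin does not depend on $b'$. By independence,
$$Z_T(\mathbb B,b'+\mathbb B)\le cZ_{T+2}(0,b')\le cZ_{2T+4}(0,0)^{1/2}\le ce^{\varrho(T+2)}.$$

For iii, cover $\mathbb R^p$ by lattice translates of $\mathbb B$. If $s=\infty$, only $O((1+T)^p)$ of them can be reached. If $s=1$, use $\pi_1(h)\ge(1-\eta)\pi_1(h)+\eta\|h(T)\|$, apply ii to the norm $(1-\eta)\|\cdot\|$, and sum over the lattice. ∎

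**Proof of Theorem 1.3:** The proof has five steps.

**Step 1** We prove part ii and the inequality $\varrho_1(|\cdot|)\ge p^2/8$.

Expansion in a sine series shows that, for $b>0$,
$$\mathrm E\exp\sup_{h(0)=h(T)=0}\Big(\Lambda_T(J^{1/2}h)-\frac1{2b^2}\int_0^T|\dot h|^2\Big)=\prod_{i=1}^p\prod_{k\ge1}\Big(1+\frac{b^2J_iT^2}{\pi^2k^2}\Big)^{1/2},$$
where the $J_i$ are the eigenvalues of $J$. By the product formula for $\sinh$, the right hand side has exponential growth rate $\frac b2\operatorname{tr}J^{1/2}$.

Since $|v|\le b^2/2+|v|^2/(2b^2)$, we get $\varrho_1(|\cdot|)\ge bp/2-b^2/2$. The choice $b=p/2$ gives $p^2/8$.

If $|\dot h|\le1$, then $\int|\dot h|^2\le T$. Hence $\varrho_\infty\le\frac b2\operatorname{tr}J^{1/2}+\frac1{2b^2}$, and minimizing over $b$ gives the upper bound in ii.

Now let $p=1$ and $J=1$. For a convex set $\mathcal K\subset L^2$ on which the isonormal process is bounded, the Wills formula [17, 21] states that
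$$\mathrm E\exp\sup_{\mathcal K}\Lambda=\sum_k(2\pi)^{-k/2}V_k(\mathcal K),$$
where $V_k$ is the $k$-th intrinsic volume. By [14, Theorem 1.4], the $1$-Lipschitz functions on $[0,1]$ vanishing at $0$ have $V_k=\pi^{k/2}/\Gamma(\frac32k+1)$. Thus for $s=\infty$
$$Z_T(0,\mathbb R)=\sum_k\frac{(T^{3/2}/\sqrt2)^k}{\Gamma(\frac32k+1)}.$$
This Mittag-Leffler series has growth rate $2^{-1/3}$. Lemma 2.1 gives $\varrho_\infty=2^{-1/3}$, and scaling gives $(J/2)^{1/3}$ for scalar $J$.

For general $p$, work in an eigenbasis of $J$ and restrict $\dot h$ to the box with squared half-widths $J_i^{1/2}/\operatorname{tr}J^{1/2}$. This box lies in the unit ball. The coordinates decouple, and the sum of their rates is the lower bound in ii.

In Steps 2–5 we have $s=1$, the norm is Euclidean, and $r>0$.

**Step 2** We restrict the changes of $h$ to the points of a Poisson process.

Let the process have intensity $\nu$ and be independent of $W$. Define $Z_T^\nu$ like $Z_T$, using step functions which jump only at its points, and averaging over these points as well. Put
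$$\mathcal L_\nu(r)=\int_0^\infty e^{-rT}Z_T^\nu(0,\mathbb R^p)\,dT.$$
We claim:

(a) If $\mathcal L_\nu(r)=\infty$ for some $\nu$, then $\varrho\ge r$.

(b) If $\mathcal L_\nu(r)<\infty$ for all large $\nu$, then $\varrho\le r$.

Replacing jumps by steep ramps shows that $Z_T^\nu\le Z_T$. So (a) follows from Lemma 2.1 iii.

For (b), note that $Z_T^\nu(0,0)$ is supermultiplicative and nondecreasing in $T$. Finiteness of $\mathcal L_\nu(r)$ therefore implies $Z_T^\nu(0,0)\le e^{rT}$ for all $T$. A continuous competitor vanishing at both ends can be sampled at the Poisson points, with the last value replaced by $0$. This does not increase its variation, and $\Lambda_T$ converges as the mesh tends to zero. Fatou's lemma gives $Z_T(0,0)\le e^{rT}$, which proves (b).

**Step 3** We express $Z_T^\nu(0,\mathbb R^p)$ through a killed Brownian motion.

Condition on the Poisson points $\tau_1<\tau_2<\cdots$ in $(0,T)$, and write $h=\sum_iv_i1_{[\tau_i,T]}$. The vectors $U_i=W(T)-W(\tau_i)$ have a Gaussian density $g$ with covariance $\Gamma=\big((T-\max(\tau_i,\tau_j))\mathrm{Id}\big)_{ij}$. We must maximize
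$$\langle v,U\rangle-\tfrac12\langle v,\Gamma v\rangle-\sum_i|v_i|.$$
The unique maximizer is characterized by
$$U=z+\Gamma v,\qquad|z_i|\le1,\qquad v_i=\sigma_iz_i,\qquad\sigma_i\ge0,\qquad\sigma_i=0\text{ if }|z_i|<1.$$
Thus $(z,\sigma)\mapsto U$ is a bijection. The product of $g(U)$ and the exponential of the maximum equals $g(z)\exp(-\sum\sigma_i)$.

This is the change of variables behind Steiner's formula. For $p=1$ the maximizer is the slope of a taut string; see [16, 19] for the Brownian taut string and a renewal structure for it.

Discard the null set on which $|z_i|=1$ and $\sigma_i=0$ for some $i$. Let $t_1<\dots<t_k$ be the points at which $h$ jumps. Denote the jumps by $\sigma_iu_i$, with $u_i$ on the unit sphere $\mathbb S$. Put $\Delta_i=t_{i+1}-t_i$, where $t_{k+1}=T$.

At any other point, $z_i$ affects only $U_i$. So the Jacobian is that of the map
$$(u_i,\sigma_i)_{i\le k}\mapsto\Big(u_i+\sum_j\Gamma_{ij}\sigma_ju_j\Big)_{i\le k},$$
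with $\Gamma$ restricted to the jump times. Comparing columns in orthonormal bases containing $u_i$, we find that it is the coefficient of $\xi_1\cdots\xi_k$ in
$$\det\big(\mathrm{Id}+\Gamma\operatorname{diag}(\sigma_i\mathrm{Id}+\xi_iu_iu_i^\top)\big).\tag{2.1}$$
The determinant is affine in each $\xi_i$ and positive for $\xi\ge0$, so this coefficient is nonnegative.

For functions $\varphi$ of a positive semidefinite matrix $P$, define
$$\mathcal E_\Delta\varphi(P)=\det(\mathrm{Id}+\Delta P)\,\varphi\big(P(\mathrm{Id}+\Delta P)^{-1}\big),$$
$$\partial_u\varphi(P)=\frac d{d\xi}\varphi(P+\xi uu^\top)\Big|_{\xi=0},\qquad \mathcal B_u\varphi(P)=\int_0^\infty e^{-\sigma}\,\partial_u\varphi(P+\sigma\mathrm{Id})\,d\sigma.$$
By Lemma 4.1 of the Appendix, the integral of the Jacobian against $\exp(-\sum\sigma_i)$ is
$$\mathcal W=(\mathcal B_{u_1}\mathcal E_{\Delta_1}\cdots\mathcal B_{u_k}\mathcal E_{\Delta_k}1)(0).$$

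Now average over the Poisson points by Mecke's formula. The factor $g(z)$ describes a Brownian motion run backward from $0$ at time $T$. Requiring it to lie in the unit ball at the remaining Poisson points amounts to killing it at rate $\nu$ outside the ball. Let $k_\Delta$ be the transition density of this killed motion. The term of $Z_T^\nu(0,\mathbb R^p)$ with $k\ge1$ jumps is
$$\nu^k\int\mathcal W\;k_{\Delta_k}(0,u_k)\prod_{i<k}k_{\Delta_i}(u_{i+1},u_i)\Big(\int_{\mathbb R^p}k_{t_1}(u_1,x)\,dx\Big)\prod_idt_i\,du_i.\tag{2.2}$$
Here $du$ is surface measure on $\mathbb S$, or counting measure if $p=1$. The term with no jumps is at most $1$.

**Step 4** We show that (2.2) is governed by a $p\times p$ matrix.

Let $P|_{u^\perp}$ be the compression of $P$ to $u^\perp$. Define $\phi_0,\dots,\phi_{p-1}$ by
$$\phi(x;P,u)=\sum_{j=0}^{p-1}x^j\phi_j(P,u)=\det(\mathrm{Id}+xP|_{u^\perp})=\det(\mathrm{Id}+xP)\;u^\top(\mathrm{Id}+xP)^{-1}u.$$
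Put $w=x+\Delta$. Since $\mathrm{Id}+\Delta P=\frac\Delta w(\mathrm{Id}+wP)+\frac xw\mathrm{Id}$, we have
$$\mathcal E_\Delta\phi(x;\cdot,u)(P)=\frac\Delta w\det(\mathrm{Id}+wP)+\frac xw\,\phi(w;P,u).$$
If $u'\in\mathbb S$ makes an angle $\gamma$ with $u$, then
$$\partial_{u'}\det(\mathrm{Id}+wP)=w\,\phi(w;P,u'),\qquad\partial_{u'}\phi(w;P,u)=w\sin^2\gamma\,\det\big(\mathrm{Id}+wP|_{\{u,u'\}^\perp}\big).$$

Average the last determinant over rotations of $u$ which fix $u'$. By the cofactor formula in $u'^\perp$, this amounts to deleting one of the $p-1$ eigenvalues of $P|_{u'^\perp}$, chosen uniformly. The average is therefore $\sum_j\frac{p-1-j}{p-1}w^j\phi_j(P,u')$. Comparing coefficients of $x^i$, the rotational average of $\partial_{u'}\mathcal E_\Delta\phi_i(\cdot,u)$ is
$$\sum_j\Delta^{j-i+1}\left[\binom ji+(p-1-j)\binom j{i-1}\frac{\sin^2\gamma}{p-1}\right]\phi_j(P,u').\tag{2.3}$$
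For $p=1$ the second term is absent.

The $\phi_j$ are elementary symmetric functions of $p-1$ eigenvalues. Hence
$$\int_0^\infty e^{-\sigma}\phi_j(P+\sigma\mathrm{Id},u')\,d\sigma=\sum_{l\le j}\frac{(p-1-l)!}{(p-1-j)!}\,\phi_l(P,u').\tag{2.4}$$

Let $G^\nu(r)$ be given by (1.4), with $\alpha_j$ and $\beta_j$ replaced by
$$\alpha_j^\nu=\nu\int_0^\infty\!\!\int_{\mathbb S}e^{-r\Delta}\Delta^jk_\Delta(u,u')\,du\,d\Delta,\qquad\beta_j^\nu=\nu\int_0^\infty\!\!\int_{\mathbb S}e^{-r\Delta}\Delta^j\frac{\sin^2\gamma}{p-1}k_\Delta(u,u')\,du\,d\Delta.$$
The kernel $k_\Delta$ is rotation invariant. Thus (2.3) and (2.4) give the renewal identity
$$\nu\int_0^\infty\!\!\int_{\mathbb S}e^{-r\Delta}k_\Delta(u,u')\,\mathcal B_{u'}\mathcal E_\Delta\phi_i(\cdot,u)\,du\,d\Delta=\sum_lG^\nu_{il}(r)\,\phi_l(\cdot,u').\tag{2.5}$$

Take the Laplace transform of (2.2) in $T$, and integrate from the last jump backward. We have $\partial_u\mathcal E_\Delta1=\sum_j\Delta^{j+1}\phi_j(\cdot,u)$, and $k_\Delta(0,u)$ does not depend on $u\in\mathbb S$. So the innermost factor is $\sum_ib_i\phi_i(\cdot,u_k)$ with constants $0<b_i<\infty$.

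Apply (2.5) $k-1$ times. At $P=0$ only $\phi_0=1$ survives. The integrals over $t_1$ and $u_1$ give a finite positive factor. Consequently
$$\mathcal L_\nu(r)=c_0+c_1\sum_{k\ge1}\sum_ib_i\big(G^\nu(r)^{k-1}\big)_{i0},\qquad0<c_0,c_1<\infty.$$
All entries of $G^\nu(r)$ are positive, because of the term $j=p-1$. Hence $\mathcal L_\nu(r)$ is finite if and only if the Perron root of $G^\nu(r)$ is less than $1$.

**Step 5** We let $\nu\to\infty$.

By Lemma 4.2, $G^\nu(r)\to G(r)$. The entries of $G(r)$ are positive, continuous and strictly decreasing, and they tend to $0$ as $r\to\infty$. Its Perron root $\chi(r)$ has the same properties.

By Step 2, $\chi(r)<1$ implies $\varrho\le r$, and $\chi(r)>1$ implies $\varrho\ge r$. In particular $\varrho<\infty$, while $\varrho\ge p^2/8$ by Step 1. Continuity gives $\chi(\varrho)=1$. For $r>\varrho$ we have $\chi(r)<1$, so $1$ is not an eigenvalue of $G(r)$. Thus $\varrho=\kappa_p^2/2$ and $\kappa_p\ge p/2$.

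Finally, $|v|\ge p^{-1/2}\sum_i|v^i|$, and the coordinates decouple for the latter norm. Scaling gives $\varrho\le p^2\kappa_1^2/2$. This completes the proof of Theorem 1.3. ∎

**Remark** For $p=1$ we have $\mathcal N_0=\kappa\tanh\kappa$, and (1.5) reads $\mathcal N_0'=1$. For $p=2$ it reads $(1-\alpha_1)^2=\alpha_2(1+\beta_0)$, and the Bessel recurrences give
$$1-\alpha_1=\frac{\mathcal N_0^2}{\kappa^2},\qquad\alpha_2=\frac{2\mathcal N_0(\kappa^2-\mathcal N_0^2-\mathcal N_0)}{\kappa^4},\qquad1+\beta_0=\frac{\mathcal N_0^2}{\kappa^2-2\mathcal N_0}.$$
These identities yield (1.6).

We turn to linear systems. All norms on $\mathbb R^p$ are equivalent, so Theorem 1.3 and Lemma 2.1 i show that $\varrho_s(a)$ is finite, positive and continuous.

For $\epsilon>0$ put $\pi_1^\epsilon(\theta)=V(\theta)/\epsilon$. Let $\pi_\infty^\epsilon(\theta)$ be $0$ if $\dot S(\theta)\le\epsilon^3$, and $\infty$ otherwise. Theorem 1.2 will be derived from the following estimate for a penalized Shtarkov integral (cf. [11]).

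**Lemma 2.2** *Assume Conditions 1.1 and 1.2. For $s\in\{1,\infty\}$ and $\eta>0$ there are $\epsilon_0,c'>0$ such that, for $\epsilon\le\epsilon_0$ and all $N$,*
$$\int\sup_\theta f_\theta(y)\exp\Big(-\pi_s^\epsilon(\theta)-\epsilon^2\sum_n(\varrho_s(\theta_n)+\eta)\Big)dy\le c'\epsilon^{-p},\tag{2.6}$$
$$\int\sup_\theta f_\theta(y)\exp(-\pi_s^\epsilon(\theta))\,dy\ge\frac1{c'}\exp\big(N\epsilon^2(\max_D\varrho_s-\eta)\big).\tag{2.7}$$
*The suprema are taken over admissible paths.*

**Proof:** The letter $c$ denotes constants depending only on the model and the norms. It suffices to prove the bounds with $c\eta$ in place of $\eta$, for $\eta\le1/4$. Numbers $T,K\ge2$ will be chosen depending on $\eta$, and then $\epsilon$ is taken small.

Put $M=\lceil T\epsilon^{-2}\rceil$. A path can be prolonged by a constant without increasing its penalty. At the cost of a constant factor in (2.6) and (2.7), we may therefore assume that $\{1,\dots,N\}$ is a union of *blocks* of length $M$.

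A *skeleton* $\Sigma$ is a partition of the blocks into intervals $I$, together with points $a_I\in D$ and radii $w_I$ such that
$$w_I\le2\epsilon^{1/2},\qquad w_I^2|I|\le c_*.$$
Here $c_*$ depends only on $T$ and $K$. Let $|\Sigma|$ be the number of intervals, and let $\bar\theta$ be the path equal to $a_I$ on $I$.

A sequence *fits* $I$ if it stays within $w_I$ of $a_I$ on $I$ and its Euclidean variation inside $I$ is at most $w_I$. We use only skeletons for which some admissible path fits every interval. Then $\bar\theta$ has steps at most $2\delta_0$.

Expectations below are taken under $f_{\bar\theta}$. The variables $e_n=y_n-\hat y_n(\bar\theta)$ are then independent and standard normal. Put $\tilde e_n=(e_n,1)$, and let $\mu'=\epsilon^{-1/4}$ and $\mu=\mu'/(\mu'-1)$ be conjugate exponents.

**Step 1** We construct quadratic functions $X_I$ of $(\theta_n)_{n\in I}$, whose coefficients depend only on $(e_n)_{n\in I}$, and a random variable $R\ge0$, such that
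$$\Big|\log\frac{f_\theta}{f_{\bar\theta}}-\sum_IX_I(\theta)\Big|\le R,\qquad\mathrm E\,e^{\mu'R}\le e^{|\Sigma|}.\tag{2.8}$$
The first inequality holds for all admissible paths that fit $\Sigma$. As in [8], the idea is to compare with a system whose parameters are frozen.

Solving (1.1), and expressing $y$ through $e$, gives
$$\hat y_n(\theta)=\sum_{k=0}^{n-1}\Psi_{n,k}(\theta,\bar\theta)\,\tilde e_{n-k}.$$
The term $k=0$ is $d(\theta_n)$. Each $\Psi_{n,k}$ involves only parameters at times $n-k,\dots,n$. It is a sum of at most $k+1$ products. Apart from a bounded number of factors, each product consists of a string of matrices $A(\theta_j)$ and a string of matrices $F(\bar\theta_j)$, of total length at least $k-2$.

Increase $\zeta<1$ slightly. By (1.2) and telescoping, $|\Psi_{n,k}|\le c\zeta^k$, and
$$|\Psi_{n,k}(\theta,\bar\theta)-\Psi_{n,k}(\theta',\bar\theta)|\le c\zeta^k\max_{n-k\le j\le n}|\theta_j-\theta_j'|\tag{2.9}$$
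for paths with steps at most $2\delta_0$.

Write $g_n=\hat y_n(\theta)-\hat y_n(\bar\theta)$, so that
$$\log(f_\theta/f_{\bar\theta})=\sum_n\big(e_n^\top g_n-\tfrac12|g_n|^2\big).$$
Identify a point $a$ with the corresponding constant path. For $n\in I$ define
$$g_n^I(a)=\sum_{k:\,n-k\in I}\big(\Psi_{n,k}(a,a_I)-\Psi_{n,k}(a_I,a_I)\big)\tilde e_{n-k},\qquad\ell_n(a)=e_n^\top g_n^I(a)-\tfrac12|g_n^I(a)|^2.$$

Let $b_j=|\theta_{j+1}-\theta_j|$ if $j$ and $j+1$ lie in the same interval. Let $b_j=w_I+w_{I'}$ if they lie in different intervals $I$ and $I'$. The coefficient of $\tilde e_{n-k}$ in $g_n-g_n^I(\theta_n)$ has norm at most
$$c\zeta^k\sum_{j=n-k}^{n-1}b_j.$$
Indeed, apply (2.9) with $\theta'\equiv\theta_n$ if $n-k\in I$, and with $\theta'=\bar\theta$ otherwise. Put $Q_j=\sum_i\zeta^{|i-j|/2}|\tilde e_i|^2$. Then
$$\Big|\log\frac{f_\theta}{f_{\bar\theta}}-\sum_n\ell_n(\theta_n)\Big|\le c\sum_{n,k,l}\zeta^{k+l}|\tilde e_{n-k}||\tilde e_{n-l}|\sum_{j=n-k}^{n-1}b_j\le c\sum_jb_jQ_j\le c\sum_Iw_I\max_{j\in I}Q_j.$$

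We have $\ell_n(a_I)=0$, and the derivatives of $\ell_n$ up to order three are bounded by $cQ_n$ near $D$. Let $\psi_n$ be the derivative of $g_n^I$ at $a_I$, and let $H_n$ be the Hessian of $\ell_n$ there. Set
$$X_I(\theta)=\sum_{n\in I}\Big(e_n^\top\psi_n(\theta_n-a_I)+\tfrac12(\theta_n-a_I)^\top H_n(\theta_n-a_I)\Big).$$
The Taylor remainder on $I$ is at most $cw_I^3|I|\max_IQ_j$. Hence the first part of (2.8) holds with
$$R=c(1+c_*)\,\epsilon^{1/2}\sum_I\max_{j\in I}Q_j.$$

Choose one index $j_I$ in every interval. For a small constant $c_0$, each coefficient of $|\tilde e_i|^2$ in $c_0\sum_IQ_{j_I}$ is at most $1/4$, and their sum is at most $c|\Sigma|$. Summing over all choices of the indices gives
$$\mathrm E\exp\Big(c_0\sum_I\max_IQ_j\Big)\le(cM)^{|\Sigma|}.$$
Since $\mu'\epsilon^{1/2}\log(cM)\to0$, Jensen's inequality gives the second part of (2.8).

**Step 2** We establish two facts about a single interval.

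First, for each fixed $t>0$ and small $\epsilon$,
$$\log\mathrm E\exp\Big(t\sup_{\theta\text{ fits }I}|X_I(\theta)|\Big)\le c_t\,(1+w_I^2|I|),\tag{2.10}$$
where $c_t$ does not depend on $T$ or $K$.

To see this, let $S_j$ be the partial sums of $\psi_n^\top e_n$ in $I$, and let $\mathcal Q=\sum_I|\tilde e_n|^2$. Summation by parts gives
$$|X_I|\le2w_I\max_j|S_j|+cw_I^2\mathcal Q.$$
Each coordinate $S^i$ is a conditionally Gaussian martingale with predictable variation at most $c\mathcal Q$. Doob's inequality, the exponential martingale and the Cauchy–Schwarz inequality give
$$\mathrm E\max_je^{uS_j^i}\le4\big(\mathrm E\,e^{cu^2\mathcal Q}\big)^{1/2}\qquad(u\in\mathbb R).$$
Take $u$ of order $\pm w_I$. As $w_I\to0$, the moment generating function of $\mathcal Q$ gives (2.10).

Second, let $I=\{n_0+1,\dots,n_0+M\}$ be a block, and suppose that $a_I\to a$ as $\epsilon\to0$. For a function $h$ on $[0,T]$ put
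$$\theta^h_{n_0+j}=a_I+\epsilon\,h(jT/M).$$
Let $\mathcal H\ni0$ be a fixed family of continuous functions with uniformly bounded values and variations. Let $\pi\ge0$ be a fixed penalty with $\pi(0)=0$. Then, in distribution,
$$\sup_{\mathcal H}\big(X_I(\theta^h)-\pi(h)\big)\ \longrightarrow\ \sup_{\mathcal H}\big(\Lambda_T(J(a)^{1/2}h)-\pi(h)\big).\tag{2.11}$$

Indeed, $\mathrm E\,\psi_n^\top\psi_n-J(a_I)$ decays exponentially in $n-n_0$. The covariances of the terms $\psi_n^\top\psi_n$ decay exponentially in the lag. The terms $H_n+\psi_n^\top\psi_n$ are martingale differences. All moments are bounded, and all these bounds are uniform in $a_I$.

On the time grid $jT/M$, the partial sums of $\epsilon^2H_n$ therefore converge uniformly in probability to $-tJ(a)$. By the martingale functional central limit theorem [4, Theorem 7.1.4], the partial sums of $\epsilon\psi_n^\top e_n$ converge to $J(a)^{1/2}W$. Partial integration shows that the supremum in (2.11) is a Lipschitz function of these two processes in the uniform norm. This proves (2.11).

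**Step 3** We assign a skeleton to every admissible path, and a weight to every such skeleton.

Let $\epsilon v$ be the Euclidean variation of the whole path, and $\epsilon v_B$ its variation inside the block $B$. Call $B$ *good* if $v_B\le KT$. A good block is kept as one interval, with $w_B=(KT+1)\epsilon$.

Every other block is subdivided in the manner of Birman and Solomyak [2]. Halve an interval $I$, as evenly as possible, whenever the variation inside it exceeds $\min(|I|^{-1/2},\epsilon^{1/2})$. For the final intervals put
$$w_I=\min(|I|^{-1/2},\epsilon^{1/2})+\epsilon.$$

In all cases choose $a_I$ from a fixed maximal $\epsilon$-separated subset of $D$, within $\epsilon$ of the first value of the path in $I$. The path fits the resulting skeleton.

The intervals halved at depth $l$ are disjoint and have length at most $2^{1-l}M$. Their number is at most
$$\min\big(2^l,\,2v_BT^{1/2}2^{-l/2}\big)+v_B\epsilon^{1/2}.$$
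Sum over $l\le\log_2M$ and use $T<v_B/K$. For small $\epsilon$, a block which is not good contains at most
$$c\,(v_B^2T)^{1/3}+cv_B\epsilon^{1/2}\log M\le cK^{-1/3}v_B\tag{2.12}$$
intervals.

For both values of $s$ we have $v\le c_1(\pi_s^\epsilon(\theta)+N\epsilon^2)$, with a constant $c_1\ge1$. Put $\eta_1=\eta/(2c_1)$.

The types of the blocks and their subdivision trees have a prefix code with $2|\Sigma|$ bits. Give the first point $a_I$ the uniform distribution on the separated set, which has at most $c\epsilon^{-p}$ points. Give each later point a probability proportional to $\exp(-\eta_1|a_I-a_{I^-}|/\epsilon)$, where $I^-$ is the preceding interval. The normalizing sums are bounded in terms of $\eta$, and
$$\sum_I|a_I-a_{I^-}|\le\epsilon v+2\epsilon|\Sigma|.$$
We obtain weights $\omega_\Sigma$ with $\sum_\Sigma\omega_\Sigma\le1$ and
$$-\log\omega_\Sigma\le p\log(1/\epsilon)+c_\eta|\Sigma|+\eta_1v.\tag{2.13}$$

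**Step 4** We prove (2.6).

For a good block $I$, let $\pi_I$ be the penalty $\pi_s^\epsilon$ restricted to the steps inside $I$. Put
$$Y_I=\sup\big(X_I(\theta)-(1-\eta)\pi_I(\theta)\big),$$
over sequences in $D$ which start within $\epsilon$ of $a_I$ and have variation at most $KT\epsilon$. We claim that, for small $\epsilon$ and uniformly in $a_I$,
$$\mu^{-1}\log\mathrm E\,e^{\mu Y_I}\le m_I:=T(\varrho_s(a_I)+c\eta)+c\log(KT).\tag{2.14}$$

By compactness it suffices to consider $\epsilon\to0$ and $a_I\to a$. Every competitor equals $\theta^h$ for a piecewise linear $h$ with $|h(0)|\le1$ and variation at most $KT$. For small $\epsilon$, its penalty $(1-\eta)\pi_I$ is at least $\pi_s(h)$, computed in the norm $(1-2\eta)\|\cdot\|_a$.

The initial and final values of $J(a)^{1/2}h$ are covered by $c$ and $c(KT)^p$ translates, respectively, of the unit ball of $(1-2\eta)\|J(a)^{-1/2}\cdot\|_a$. By (2.10) the variables $e^{\mu Y_I}$ are uniformly integrable, and $\mu\to1$. Hence (2.11) and Lemma 2.1 give
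$$\limsup\mathrm E\,e^{\mu Y_I}\le c(KT)^p\exp\big((1-2\eta)^{-2}\varrho_s(a)T\big).$$
This proves (2.14).

For an interval of any other block, let $Y_I$ be the supremum of $X_I$ over the sequences that fit $I$. By (2.10),
$$\mu^{-1}\log\mathrm E\,e^{\mu Y_I}\le m_I:=c(1+\epsilon^2|I|).$$

The $Y_I$ are independent. By Hölder's inequality and (2.8), the function
$$f_\Sigma=f_{\bar\theta}\exp\Big(\sum_I(Y_I-m_I-1)+R\Big)$$
has integral at most $1$. If $\theta$ has skeleton $\Sigma$ and finite penalty, then (2.8) and (2.13) give
$$\log f_\theta\le\log(\omega_\Sigma f_\Sigma)+p\log\frac1\epsilon+(1-\eta)\pi_s^\epsilon(\theta)+\eta_1v+\sum_I(m_I+1+c_\eta).$$

First choose $K$, depending only on $\eta$ and the model, so that the blocks which are not good contribute at most $\eta_1v$ to the last sum. This is possible by (2.12) and the inequality $T<v_B/K$.

Then choose $T$ so that $c\log(KT)+1+c_\eta\le\eta T$. By continuity of $\varrho_s$, the good blocks contribute at most $\epsilon^2\sum_n(\varrho_s(\theta_n)+c\eta)$.

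Since $2\eta_1v\le\eta\pi_s^\epsilon(\theta)+\eta N\epsilon^2$, we arrive at
$$f_\theta\exp\Big(-\pi_s^\epsilon(\theta)-\epsilon^2\sum_n(\varrho_s(\theta_n)+c\eta)\Big)\le\epsilon^{-p}\sum_\Sigma\omega_\Sigma f_\Sigma.$$
The right hand side does not depend on $\theta$. Integration gives (2.6).

**Step 5** We prove (2.7).

Take an interior point $a$ with $\varrho_s(a)\ge\max_D\varrho_s-\eta$, and compute $\pi_s(h)$ in the norm $(1+\eta)\|\cdot\|_a$. Let $\mathcal H$ consist of the continuous functions on $[0,T]$ which vanish at both ends and have variation at most $KT$. By Lemma 2.1 i and monotone convergence, we can choose $T\ge1/\eta$ and then $K$ so that
$$\log\mathrm E\exp\sup_{\mathcal H}\big(\Lambda_T(J(a)^{1/2}h)-\pi_s(h)\big)\ge T(\varrho_s(a)-c\eta).$$

Use the skeleton whose intervals are the blocks, with $a_I=a$ and $w_I=KT\epsilon$. Choose any $h_I\in\mathcal H$ for each block. For small $\epsilon$, the pieces $\theta^{h_I}$ form an admissible path which fits this skeleton and has penalty at most $\sum_I\pi_s(h_I)$.

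Let $Y_I\ge0$ be the left hand side of (2.11). By (2.8) and Hölder's inequality, the integral in (2.7) is at least
$$\mathrm E\,e^{\sum Y_I-R}\ge e^{-2|\Sigma|}\prod_I\big(\mathrm E\,e^{Y_I/\mu}\big)^\mu.$$
By (2.11) and Fatou's lemma, its logarithm is at least $(N/M)\big(T(\varrho_s(a)-c\eta)-3\big)$ for small $\epsilon$. Since $T/M\sim\epsilon^2$, this proves (2.7). ∎

**Proof of Theorem 1.2:** For part i, normalize the integrand of (2.6) to a probability density. Do this for both values of $s$, all $N$, and all $\epsilon=\epsilon_0(1+\eta)^{-k}$ with $k\ge0$. Extend each density beyond time $N$ by independent normal variables. Let $q$ be the mixture of these processes with weights proportional to $N^{-2}(k+1)^{-2}$. For every grid value $\epsilon\ge\epsilon_0N^{-1/2}$,
$$\log\frac{f_\theta}q\le\pi_s^\epsilon(\theta)+\epsilon^2\sum_n(\varrho_s(\theta_n)+\eta)+c'\log N.$$

Put $\epsilon_*^3=\dot S(\theta)$ if $s=\infty$, and $\epsilon_*^3=V(\theta)/(2\sum_n\varrho_1(\theta_n))$ if $s=1$. For small $\delta$ we have $\epsilon_*\le\epsilon_0$. Choose the least grid value which is at least $\max(\epsilon_*,\epsilon_0N^{-1/2})$. If $\epsilon_*<\epsilon_0N^{-1/2}$, the first two terms are bounded. Otherwise they equal the asserted leading term up to a factor $1+O(\eta)$. Renaming $\eta$ proves part i.

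The upper bounds in ii follow from i. For $s=\infty$, the lower bound is (2.7) with $\epsilon^3=\dot S$.

For $s=1$, fix $0<\gamma<1$ and put
$$\bar\varrho=\max_D\varrho_1,\qquad V'=\frac{N\dot S}{1+\gamma},\qquad\epsilon^3=\frac{V'}{2N\bar\varrho},\qquad L=N\epsilon^2\bar\varrho.$$
Then $V'/\epsilon=2L$, and $\log(1/\epsilon)=o(L)$ by (1.3). The integral in (2.7) is at least $e^{L(1-o(1))}$.

Apply (2.6) with $\epsilon/(1-t)$ in place of $\epsilon$. Take $t>0$ for the paths with $V(\theta)>(1+\gamma)V'$, and $t<0$ for those with $V(\theta)<(1-\gamma)V'$. Each of these classes contributes to the integral in (2.7) at most
$$\exp\Big(L\big[(1-t)^{-2}-2t-2\gamma|t|+o(1)\big]\Big).$$
For small $|t|$ the limit of the bracket is less than $1$. So the remaining paths contribute at least $e^{L(1-o(1))}$. They belong to $\Theta_1$, and their penalty is at least $2(1-\gamma)L$. Therefore
$$R_1\ge(3-2\gamma-o(1))L.$$
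Letting $\gamma\to0$ completes the proof. ∎

**Proof of Theorem 1.1:** For the Fisher norm, $\varrho_1(a)=\kappa_p^2/2$ for every $a$, by Theorem 1.3. Apply Theorem 1.2 ii. ∎

## 3 Fixed Gain Prediction and Change Detection

We first record two consequences for the problems which motivated [8]. Use the Fisher norm, and let $\eta,\delta,c',q$ be as in Theorem 1.2 i. Put
$$\operatorname{pen}_N(\theta)=(1+\eta)\tfrac32\big(\kappa_p^2NV(\theta)^2\big)^{1/3}+c'\log N.$$
Minimizing $-\log f_\theta+\operatorname{pen}_N(\theta)$ over admissible paths with $V(\theta)\le\delta N$ gives a valid code length, which can be compared across model classes. For a given length $V$, its leading penalty term is of order $p^{2/3}$ in the number of parameters.

**Corollary 3.1** *Assume Conditions 1.1 and 1.2.*

*i. Let an infinite admissible path satisfy $\limsup_NV(\theta_1,\dots,\theta_N)/N\le\dot S<\delta$. Then, for every data sequence,*
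$$\limsup_{N\to\infty}\frac1N\log\frac{f_\theta(y_1,\dots,y_N)}{q(y_1,\dots,y_N)}\le(1+\eta)\tfrac32(\kappa_p\dot S)^{2/3}.$$

*ii. Let the data have positive densities $f^0$. Raise an alarm if, for some $N\ge2$ and some admissible path with $V(\theta)\le\delta N$,*
$$\log(f_\theta/f^0)\ge\operatorname{pen}_N(\theta)+x.$$
*Then the probability that an alarm is ever raised is at most $e^{-x}$.*

**Proof:** Part i is immediate from Theorem 1.2 i. In ii, an alarm implies $q/f^0\ge e^x$. This ratio is a nonnegative martingale with mean $1$, so the maximal inequality applies. ∎

We now ask whether a fixed gain estimator attains these bounds. Consider the location model $\hat y_n(\theta)=\theta_n\in\mathbb R^p$ and the recursion
$$\hat\theta_{n+1}=\hat\theta_n+\lambda(y_n-\hat\theta_n),\qquad\hat\theta_1=0,\qquad0<\lambda<1.$$
Let $q_\lambda$ predict $y_n$ by the normal law with mean $\hat\theta_n$ and covariance $(1-\lambda)^{-1}\mathrm{Id}$. The next formula is a standard consequence of Kalman filtering.

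**Lemma 3.2** *For every path,*
$$\sup_y\log\frac{f_\theta(y)}{q_\lambda(y)}=-\frac{Np}2\log(1-\lambda)+\frac{1-\lambda}{2\lambda}|\theta_1|^2+\frac{1-\lambda}{2\lambda^2}\sum_n|\theta_{n+1}-\theta_n|^2.$$

**Proof:** Give $\theta$ a Gaussian random walk prior with initial variance $\lambda/(1-\lambda)$ and step variance $\lambda^2/(1-\lambda)$. The Kalman gain is constantly $\lambda$, so the marginal density of the data is $q_\lambda$. Completing the square shows that $-\log q_\lambda(y)$ is the minimum, over $\theta\in\mathbb R^{Np}$, of $-\log f_\theta(y)$ plus the displayed right hand side. The minimizer is an invertible linear function of $y$. Hence every path is the minimizer for some $y$. ∎

Let $N\to\infty$ and then $\dot S\to0$. On $\Theta_\infty$ the best gain is $\lambda\sim(2\dot S^2/p)^{1/3}$, which has the order found in [8]. Its regret per observation is asymptotic to $\frac34(2p^2\dot S^2)^{1/3}$. By Theorems 1.2 and 1.3, this is within the factor $(27/16)^{1/3}$ of the optimum for every $p$. For $p=1$ it misses the optimum by exactly this factor.

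On $\Theta_1$, a path can spend its length on jumps of a fixed size. The best fixed gain then has regret of order $\dot S^{1/3}$ per observation, whereas the optimum is $\frac32(\kappa_p\dot S)^{2/3}$. Thus, in the location model, the fixed gain code is close to optimal for pure drift but has the wrong order when jumps are allowed.

## 4 Appendix: Two Analytical Lemmas

The first lemma is a discrete form of the Gelfand–Yaglom formula [6].

**Lemma 4.1** *Let $t_1<\dots<t_k<t_{k+1}=T$, $\Delta_i=t_{i+1}-t_i$, and $\Gamma=\big((T-\max(t_i,t_j))\mathrm{Id}\big)_{i,j\le k}$. For positive semidefinite matrices $M_i$, define*
$$P_1=M_1,\qquad P_{i+1}=M_{i+1}+P_i(\mathrm{Id}+\Delta_iP_i)^{-1}.$$
*Then $\det(\mathrm{Id}+\Gamma\operatorname{diag}(M_i))=\prod_i\det(\mathrm{Id}+\Delta_iP_i)$.*

**Proof:** With $U_i=W(T)-W(t_i)$, the left hand side raised to the power $-1/2$ equals $\mathrm E\exp(-\frac12\sum_iU_i^\top M_iU_i)$. Integrate out $U_1,U_2,\dots$ in turn. At each stage use the identity, for standard normal $\xi$,
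$$\mathrm E\,e^{-\frac12(x+\sqrt\Delta\xi)^\top P(x+\sqrt\Delta\xi)}=\det(\mathrm{Id}+\Delta P)^{-1/2}\,e^{-\frac12x^\top P(\mathrm{Id}+\Delta P)^{-1}x}.\qquad∎$$

**Lemma 4.2** *For $r>0$ the matrices $G^\nu(r)$ are finite and converge to $G(r)$ as $\nu\to\infty$. The entries of $G(r)$ are positive, continuous and strictly decreasing, and they tend to $0$ as $r\to\infty$.*

**Proof:** We use standard facts on Bessel functions from [22]. Let $Y$ be a spherical harmonic of degree $\ell$. The single layer potential
$$U(x)=\int_0^\infty\!\!\int_{\mathbb S}e^{-r\Delta}k_\Delta(x,u)Y(u)\,du\,d\Delta$$
is the unique bounded continuous solution, in the sense of distributions, of
$$\big(r+\nu1_{\{|x|>1\}}-\tfrac12\nabla^2\big)U=Y\,du.$$

Separate variables, and put $\omega=\sqrt{2(r+\nu)}$. As a function of $t=|x|$, the radial factor is proportional to $t^{1-p/2}\mathrm I_{p/2+\ell-1}(\kappa t)$ inside the ball. Outside, it is proportional to $t^{1-p/2}\mathrm K_{p/2+\ell-1}(\omega t)$. The logarithmic derivatives at $t=1$ are $\mathcal N_\ell(r)$ and $-\mathcal K_\ell$, where
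$$\mathcal K_\ell=-\ell+\omega\frac{\mathrm K_{p/2+\ell}(\omega)}{\mathrm K_{p/2+\ell-1}(\omega)}=\sqrt{2\nu}+\frac{p-1}2+O(\nu^{-1/2}).$$
The jump condition for the normal derivative gives $U=\gamma_\ell Y$ on $\mathbb S$, with $\gamma_\ell=2/(\mathcal N_\ell+\mathcal K_\ell)$. Hence
$$\nu\gamma_\ell(r)=\sqrt{2\nu}-\frac{p-1}2-\mathcal N_\ell(r)+O(\nu^{-1/2}).\tag{4.1}$$
This holds uniformly in a complex neighbourhood of each $r>0$, so it may be differentiated in $r$.

For $p\ge2$, the function $Y(u)=(p\langle u,u'\rangle^2-1)/(p-1)$ is a spherical harmonic of degree $2$. It satisfies $Y(u')=1$ and $\sin^2\gamma/(p-1)=(1-Y(u))/p$. Therefore
$$\alpha_j^\nu=(-\partial_r)^j\nu\gamma_0,\qquad\beta_j^\nu=p^{-1}(-\partial_r)^j\nu(\gamma_0-\gamma_2).$$
In (1.4), $\alpha_j$ occurs only with $j\ge1$. The divergent constant in (4.1) thus drops out, and $G^\nu\to G$.

Let $\sqrt{2\lambda_k}$ be the positive zeros of the Bessel function $\mathrm J_{p/2-1}$. The partial fraction expansion $\mathcal N_0(r)=\sum_k2r/(r+\lambda_k)$ gives
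$$\alpha_j=2\,j!\sum_k\frac{\lambda_k}{(r+\lambda_k)^{j+1}}\qquad(j\ge1).$$
So each $\alpha_j$ is positive and strictly decreasing, and tends to $0$.

For $p\ge2$, each $\beta_j$ is nonnegative and nonincreasing, being a limit of Laplace transforms of positive functions. Since $\mathcal N_\ell=\kappa-(p-1)/2+O(1/\kappa)$ as $r\to\infty$, we have $\beta_0\to0$. From $\beta_j=-\beta_{j-1}'$ we get $\beta_j(r+1)\le\beta_{j-1}(r)$, so every $\beta_j$ tends to $0$.

Every entry $G_{il}$ is a nonnegative combination of these functions and contains a positive multiple of $\alpha_{p-i}$. The lemma follows. ∎
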